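# A Short Proof of the Constructive Asymptotic Equivalence of Density Estimation and Gaussian Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nussbaum and Klemelä showed that the square roots of slightly randomised histogram heights may be treated as Gaussian regression data, with no asymptotic loss of information. Their theorem concerns densities on $[0,1]$ that are uniformly bounded away from zero and lie in a Hölder ball of order $3/2<s\le2$, and it prescribes ranges for the number of cells and the size of the randomisation. We give a short, self-contained proof covering the whole of these ranges. A single inequality derived from Stirling's formula supplies all the normal approximations. An explicit kernel, using two extrapolated observations, leads from the regression data back to an i.i.d. sample. Neither strong approximation nor the white noise model is needed.

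*Mathematics Subject Classifications:* 62B15, 62G07, 62G20

*Key Words:* Deficiency distance, Markov kernel, histogram, square root transform, boundary correction.

## 1 Introduction

Le Cam's theory allows a statistical problem to be solved in a Gaussian experiment close to the one actually observed. To use the solution, one needs a rule for converting the data. For density estimation, Nussbaum (1996) established the Gaussian approximation, and Nussbaum and Klemelä (1998) justified a very simple rule: form a histogram, perturb it a little, and take square roots. This article gives an elementary proof of their theorem.

Two things must be shown: the converted data are nearly Gaussian, and the Gaussian data are as informative as the sample. For the first, the original proof starts from the strong approximation of Bretagnolle and Massart (1989). It passes from the bounded Lipschitz distance to total variation by smoothing, following Müller (1981) and Le Cam (1986). For the second, it compares regression with white noise through local linear fits on blocks, and then invokes the theorem of Nussbaum (1996).

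The later work closest to ours is that of Carter (2002). He compared multinomial counts, with uniform noise added, to a normal vector by recursion on the dimension, and recovered a sample from the counts with triangular kernels; see also Mariucci (2015, 2016). Ouimet (2021a) replaced the recursion by a second-order Stirling expansion, together with moment calculations and tail bounds, and Ouimet (2021b) treated the Poisson law similarly. Brown, Carter, Low and Zhang (2004) reached every smoothness $s>1/2$ by combining square roots of Poisson counts with quantile transformations at all finer resolution levels; see also Ray and Schmidt-Hieber (2018).

We take the uniform noise and the triangular kernels from Carter, and the direct use of Stirling's formula from Ouimet. Two further observations make the proof short.

First, the theorem has $N=o(n^{1/3})$ cells. An error of order $(N/n)^{1/2}$ per cell can therefore simply be added up. Moreover, total variation only requires a *lower* bound on a ratio of densities, and a first-order lower bound holds on the whole space. This removes the higher-order terms, their cancellations and the tail estimates. The resulting multinomial bound is weaker than those of Carter and Ouimet, but it is sufficient.

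Second, the way back to the sample can be made direct. Carter's reconstruction does not suffice here, because it is constant on the two outermost half cells. This produces a term $n^{1/2}N^{-3/2}$ (Mariucci, 2015, Corollary 3.2), which diverges throughout the range of the theorem. We remove it by supplying one artificial observation beyond each endpoint. Such pseudodata are known in kernel estimation (Cowling and Hall, 1996). The point here is that, in the Gaussian model, they can be made close in total variation to genuine additional observations.

We now fix the terminology. Write $\|P-Q\|=\sup_A|P(A)-Q(A)|$.

**Definition 1** Let $E_j=(P_{\theta,j},\ \theta\in\Theta)$, $j=0,1$, be dominated experiments on standard Borel spaces. The *deficiency* and the *$\Delta$-distance* are
$$
\delta(E_0,E_1)=\inf_K\sup_\theta\|KP_{\theta,0}-P_{\theta,1}\|,\qquad
\Delta(E_0,E_1)=\max\{\delta(E_0,E_1),\delta(E_1,E_0)\},
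$$
where $K$ runs over the Markov kernels between the sample spaces.

**Definition 2** Kernels $K_n$ from $E_{0,n}=(P^n_{\theta,0})$ to $E_{1,n}=(P^n_{\theta,1})$ are *asymptotically sufficient* if

(i) $\sup_\theta\|K_nP^n_{\theta,0}-P^n_{\theta,1}\|\to0$,

(ii) $\Delta(E_{0,n},E_{1,n})\to0$.

Fix $3/2<s\le2$, $M>0$ and $\epsilon>0$. The parameter space $\Sigma$ consists of the differentiable probability densities $f\ge\epsilon$ on $[0,1]$ such that
$$
|f(t)-f(u)-f'(u)(t-u)|\le M|t-u|^s\qquad\text{for all }t,u. \tag{1}
$$
In the density experiment $E_{0,n}$ we observe $X_1,\dots,X_n$, i.i.d. with density $f$, whose joint law is $P_{f,n}$. For an integer $N=N_n$, put $s_i=(i-\frac12)/N$ and $\tau=\frac12(N/n)^{1/2}$. In the regression experiment $E_{1,n}$ we observe the vector $y$, with law $Q_{f,n}$, given by
$$
y_i=\sqrt{f(s_i)}+\tau\xi_i,\qquad i=1,\dots,N. \tag{2}
$$
Throughout, the $\xi_i$ and $z_i$ are independent standard normal variables, independent of the sample.

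Let $\nu_i$ count the sample points in $((i-1)/N,\,i/N]$. For $\delta_n>0$, the randomised histogram is
$$
w_i=\frac Nn\,\nu_i\,(1+n^{-1/2}z_0)+n^{-1/2}\delta_nz_i,\qquad i=1,\dots,N. \tag{3}
$$
With
$$
\alpha_n=N^{3/2}n^{-1/2},\qquad \beta_n=n^{1/2}N^{-s}, \tag{4}
$$
our assumptions on $N$ and $\delta_n$ are
$$
\alpha_n\to0,\qquad \beta_n\to0,\qquad \alpha_n/\delta_n\to0,\qquad \delta_n^2N^{-1/2}\to0. \tag{5}
$$
We write $x_+=\max\{x,0\}$. Positive parts and square roots of vectors are taken coordinatewise.

**Theorem 1** *Let $3/2<s\le2$ and assume (5). The kernel $(X_1,\dots,X_n)\mapsto\sqrt{w_+}$ from $E_{0,n}$ to $E_{1,n}$ is asymptotically sufficient.*

**Remark.** Nussbaum and Klemelä assume that $0<\epsilon_1<2s/3-1$ and
$$
N=\lfloor n^{(1+\epsilon_1)/(2s)}\rfloor,\qquad \delta_n=o(1),\qquad
\delta_n^{-1}=o\big(n^{1/2-3(1+\epsilon_1)/(4s)}/\log n\big). \tag{6}
$$
Then $\alpha_n\sim n^{3(1+\epsilon_1)/(4s)-1/2}\to0$, $\beta_n\sim n^{-\epsilon_1/2}\to0$ and $\alpha_n/\delta_n=o(1/\log n)$. Thus Theorem 1 contains their main theorem. It also shows that the logarithm can be dropped and that $\delta_n$ need not tend to zero. $\square$

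Their second theorem is obtained along the way. It concerns the heteroscedastic experiment $\tilde E_{1,n}$ with observations
$$
\tilde y_i=f(s_i)+2\tau\sqrt{f(s_i)}\,\xi_i,\qquad i=1,\dots,N. \tag{7}
$$

**Theorem 2** *Let $3/2<s\le2$ and assume (5). The kernel $(X_1,\dots,X_n)\mapsto w$ from $E_{0,n}$ to $\tilde E_{1,n}$ is asymptotically sufficient.*

### 1.1 Proof of Theorems 1 and 2

Let $d(X,Y)$ denote the total variation distance between the laws of $X$ and $Y$. Constants $C$, and those implicit in $O(\cdot)$, depend at most on $s,M,\epsilon$. All estimates hold for large $n$, uniformly in $f\in\Sigma$. Note that (5) forces $N\to\infty$.

Section 2 shows that
$$
d(w,\tilde y)\le C\big(\alpha_n+\beta_n+\alpha_n/\delta_n+\delta_n^2N^{-1/2}\big), \tag{8}
$$
and Section 3 that
$$
d\big(\sqrt{\tilde y_+},\,y\big)\le C\alpha_n. \tag{9}
$$
Section 4 constructs a kernel $R_n$, depending only on $n$ and $N$, for which
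$$
\|R_nQ_{f,n}-P_{f,n}\|\le C\big(\alpha_n+\beta_n+N^{-1/8}\big). \tag{10}
$$

Condition (i) for Theorem 2 follows from (8). For Theorem 1 it follows from
$$
d(\sqrt{w_+},y)\le d(w,\tilde y)+d(\sqrt{\tilde y_+},y).
$$
The three estimates also show that the deficiency of each step in the cycle
$$
E_{0,n}\longrightarrow\tilde E_{1,n}\longrightarrow E_{1,n}\longrightarrow E_{0,n}
$$
tends to zero. Composing kernels gives condition (ii) for both theorems. $\square$

### 1.2 Inequalities for the Total Variation Distance

We use the following standard facts. The distance $d$ does not increase when the same kernel is applied to both arguments. It is subadditive over independent coordinates. It is at most the expected distance between the conditional laws given a common random variable. For laws with densities $p,q$, it equals $\int(p-q)_+$.

Put $\rho=\int\sqrt{pq}$ and $H^2=\int(\sqrt p-\sqrt q)^2=2(1-\rho)$. The Cauchy–Schwarz inequality gives $\|P-Q\|^2\le1-\rho^2$. As $\rho$ is multiplicative,
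$$
\Big\|\bigotimes_iP_i-\bigotimes_iQ_i\Big\|^2\le\sum_i\big(1-\rho^2(P_i,Q_i)\big)\le\sum_iH^2(P_i,Q_i). \tag{11}
$$
For $\mathcal N(\mu,a^2)$ and $\mathcal N(0,1)$ we have
$$
\rho^2=\frac{2|a|}{1+a^2}\exp\Big(-\frac{\mu^2}{2(1+a^2)}\Big)\ge1-(a-1)^2-\mu^2 .
$$
Hence, for all real $\mu_i$ and $a_i$,
$$
d\big((\mu_i+a_i\xi_i)_i,\ (\xi_i)_i\big)^2\le\sum_i\big(\mu_i^2+(a_i-1)^2\big). \tag{12}
$$

## 2 The Heteroscedastic Experiment

This section proves (8). Section 2.1 contains the pointwise inequality, Section 2.2 applies it to the counts, and Section 2.3 accounts for the randomisation in (3).

### 2.1 A Lower Bound from Stirling's Formula

For $\lambda>0$, let $\varphi_\lambda$ be the density of $\mathcal N(\lambda,\lambda)$. Let $\pi_\lambda(k)$ be the Poisson$(\lambda)$ probabilities, equal to zero for $k<0$. Put
$$
q_\lambda(x)=(2\pi x)^{-1/2}e^{-2(\sqrt x-\sqrt\lambda)^2}\quad(x>0),\qquad q_\lambda(x)=0\quad(x\le0).
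$$
If $Y\sim\mathcal N(\sqrt\lambda,\frac14)$, then $q_\lambda$ is the density of the measure $P(Y^2\in\cdot\,,\ Y>0)$. Our error term is
$$
r_\lambda(x)=\lambda^{-1/2}\big(1+\lambda^{-1/2}|x-\lambda|\big)^3 .
$$
For any normal variable $Z$ with mean $\lambda$ and variance at most $\lambda$,
$$
E\,r_\lambda(Z)\le\lambda^{-1/2}E(1+|\xi_1|)^3=C\lambda^{-1/2}. \tag{13}
$$

**Lemma 3** *There is an absolute constant $C_0$ such that, for all $\lambda>0$, real $x$ and integers $k$,*
$$
\frac{\pi_\lambda(k)}{\varphi_\lambda(x)}\ge1-C_0(1+|k-x|)\,r_\lambda(x),
\qquad
\frac{q_\lambda(x)}{\varphi_\lambda(x)}\ge1-C_0\,r_\lambda(x).
$$

*Proof.* Write $x=\lambda(1+u)$, $k=\lambda(1+v)$, $b=1+|k-x|$ and $h=|u|+\lambda^{-1/2}$. Then $r:=r_\lambda(x)=\lambda h^3\ge h$.

If $C_0\ge2$, the first inequality is trivial unless $br\le\frac12$. In that case $b\le\sqrt\lambda$, so $|v-u|\le b/\lambda\le\lambda^{-1/2}$ and $|u|,|v|\le h\le\frac12$. Stirling's formula,
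$$
k!=\sqrt{2\pi k}\,(k/e)^ke^{\theta_k},\qquad0<\theta_k<1/(12k),
$$
now gives
$$
\begin{aligned}
\log\frac{\pi_\lambda(k)}{\varphi_\lambda(x)}
&=\frac{\lambda u^2}2-\lambda\big((1+v)\log(1+v)-v\big)-\frac12\log(1+v)-\theta_k\\
&=\frac\lambda2(u^2-v^2)+O(\lambda h^3+h).
\end{aligned}
$$
This is $O(br)$, because $\lambda|u^2-v^2|\le2bh$.

The second inequality is trivial unless $r\le\frac12$. In that case $|u|\le\frac12$, and
$$
\log\frac{q_\lambda(x)}{\varphi_\lambda(x)}
=\frac{\lambda u^2}2-2\lambda\big(\sqrt{1+u}-1\big)^2-\frac12\log(1+u)
=O(\lambda h^3+h)=O(r).
$$
In both cases, conclude with $e^t\ge1+t$. $\square$

### 2.2 The Multinomial Counts

Let $p=(p_1,\dots,p_N)$ be the cell probabilities, and put $\lambda_i=np_i\ge\epsilon n/N$. Take independent $G_i\sim\mathcal N(\lambda_i,\lambda_i)$ and set
$$
S=\sum_iG_i,\qquad V=G-(S-n)p.
$$
Since $\operatorname{Cov}(V_i,S)=\lambda_i-np_i=0$, the vector $V$ is independent of $S\sim\mathcal N(n,n)$. Its law is therefore that of $G$ given $S=n$. Each $V_i$ is normal with mean $\lambda_i$ and variance at most $\lambda_i$.

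Let $U_1,\dots,U_{N-1}$ be i.i.d. uniform on $(-\frac12,\frac12)$, independent of everything else, and let $U_N=-\sum_{i<N}U_i$. The Euclidean norm of $U$ satisfies $E|U|^2=(N-1)/6$.

**Lemma 4** $\ d(\nu+U,V)\le C\alpha_n$.

*Proof.* Both vectors lie in the hyperplane $\sum_ix_i=n$, on which we use the coordinates $x_1,\dots,x_{N-1}$. Given $x$, let $k_i$ be the integer nearest to $x_i$ for $i<N$, and let $k_N=n-\sum_{i<N}k_i$. The multinomial law is that of independent Poisson variables given their sum. So the densities of $\nu+U$ and of $V$ are, almost everywhere,
$$
\frac{\prod_{i=1}^N\pi_{\lambda_i}(k_i)}{\pi_n(n)}
\qquad\text{and}\qquad
\frac{\prod_{i=1}^N\varphi_{\lambda_i}(x_i)}{\varphi_n(n)} .
$$
Stirling's formula gives $\pi_n(n)\le\varphi_n(n)$. Also $1+|k_i-x_i|\le b_i$, where $b_i=2$ for $i<N$ and $b_N=N$. Apply Lemma 3 and the inequality $\prod(1-c_i)_+\ge1-\sum c_i$, valid for $c_i\ge0$. The ratio of the first density to the second is then at least $1-C_0\sum_ib_ir_{\lambda_i}(x_i)$. By (13),
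$$
d(\nu+U,V)\le C_0\sum_ib_i\,E\,r_{\lambda_i}(V_i)\le CN(N/n)^{1/2}=C\alpha_n.\qquad\square
$$

### 2.3 The Randomisation

Put $a=1+n^{-1/2}z_0$, $\sigma=n^{1/2}\delta_n/N$ and $z=(z_1,\dots,z_N)$, so that $(n/N)w=a\nu+\sigma z$. Take $V$ independent of $(z_0,z)$. By Section 2.2, we may realise $G$ as $V+n^{1/2}z_0p$. Then
$$
G=anp+(V-np),\qquad aV=anp+a(V-np). \tag{14}
$$
We pass from $a\nu+\sigma z$ to $G$ in four steps:
$$
\begin{aligned}
d\big(a\nu+\sigma z,\ a(\nu+U)+\sigma z\big)&\le\sigma^{-1}E|aU|\le C\alpha_n/\delta_n,\\
d\big(a(\nu+U)+\sigma z,\ aV+\sigma z\big)&\le d(\nu+U,V)\le C\alpha_n,\\
d\big(aV+\sigma z,\ G+\sigma z\big)&\le N^{1/2}E|a-1|\le\alpha_n,\\
d\big(G+\sigma z,\ G\big)&\le N^{1/2}\sigma^2/\min_i\lambda_i\le C\delta_n^2N^{-1/2}.
\end{aligned}
$$
The first line is (12), conditionally on $(a,\nu,U)$. The second is Lemma 4. For the third, condition on $(a,z)$ and use (14) and (12), noting that $V-np$ is a linear image of a standard normal vector in $\mathbb R^N$. The fourth is (12) with $a_i=(1+\sigma^2/\lambda_i)^{1/2}$.

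Finally, $(N/n)G$ has the law (7) with $Np_i$ in place of $f(s_i)$. Since $s_i$ is the midpoint of its cell, integration of (1) gives $|Np_i-f(s_i)|\le MN^{-s}$. Using $f\ge\epsilon$ and (12),
$$
d\big((N/n)G,\ \tilde y\big)\le CN^{1/2}N^{-s}(\tau^{-1}+1)\le C\beta_n .
$$
The sum of these five bounds is (8).

## 3 The Square Root Transform

Lemma 3 gives both (9) and the Poisson approximation needed in Section 4. Bounds of this kind are known; compare Theorem 4 of Brown et al. (2004) and Ouimet (2021b).

**Lemma 5** *Let $Z\sim\mathcal N(\lambda,\lambda)$, $Y\sim\mathcal N(\sqrt\lambda,\frac14)$ and $\Pi\sim\mathrm{Poisson}(\lambda)$. Then*
$$
d\big(\sqrt{Z_+},Y\big)\le C\lambda^{-1/2},\qquad d\big(\lfloor Y^2\rfloor,\Pi\big)\le C\lambda^{-1/2}.
$$

*Proof.* Consider the measure with density $(1-2C_0r_\lambda(x))_+\varphi_\lambda(x)$. By (13), its mass is at least $1-C\lambda^{-1/2}$. By Lemma 3, its density lies below each of
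$$
\varphi_\lambda(x),\qquad q_\lambda(x),\qquad\pi_\lambda(\lfloor x\rfloor).
$$
In particular, it is carried by $(0,\infty)$. Its image under $x\mapsto\sqrt x$ lies below the laws of both $\sqrt{Z_+}$ and $Y$. Its image under $x\mapsto\lfloor x\rfloor$ lies below the laws of both $\lfloor Y^2\rfloor$ and $\Pi$. Two probability laws that lie above a common measure of mass $1-\eta$ are at distance at most $\eta$. $\square$

For $\lambda=nf(s_i)/N$, the variables $(n/N)\tilde y_i$ and $(n/N)^{1/2}y_i$ have the laws of $Z$ and $Y$. Adding the first bound over the $N$ coordinates proves (9).

## 4 From Regression to a Sample

It remains to prove (10). The kernel $R_n$ adjoins two observations, turns all observations into counts, and scatters the corresponding numbers of points.

We first extend $f$ slightly. Adding (1) to the same inequality with $t$ and $u$ interchanged gives $|f'(t)-f'(u)|\le2M|t-u|^{s-1}$. A density on $[0,1]$ cannot have $f'>2$ everywhere or $f'<-2$ everywhere, so $|f'|\le2+2M$.

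Continue $f$ to $[s_0,s_{N+1}]$ along its tangents at $0$ and $1$. Both bounds on $f'$ persist, and $f\ge\epsilon/2$ there for large $n$. The derivative of $g=\sqrt f$ is the product of $f'$ and the bounded Lipschitz function $1/(2\sqrt f)$, so it too is Hölder of order $s-1$. Hence $f$ and $g$ both satisfy (1) on $[s_0,s_{N+1}]$, with $C$ in place of $M$.

### 4.1 Two More Observations

Let $\ell=\lfloor N^{1/4}\rfloor$. From $y_1,\dots,y_N$ compute
$$
\hat g_0=\frac1\ell\sum_{j=1}^\ell(2y_j-y_{2j}),\qquad
\hat g_{N+1}=\frac1\ell\sum_{j=1}^\ell(2y_{N+1-j}-y_{N+1-2j}).
$$
Draw fresh standard normal variables $\xi_0,\xi_{N+1}$, and put $y_i=\hat g_i+\tau\xi_i$ for $i\in\{0,N+1\}$.

These extrapolation formulas are exact for affine functions. By (1), $\hat g_i$ therefore estimates $g(s_i)$ with bias at most $C(\ell/N)^s$. Its standard deviation is at most $3\tau\ell^{-1/2}$.

Compare the extended vector with the genuine regression data $y_i^*=g(s_i)+\tau\xi_i$, $0\le i\le N+1$. Given $\xi_1,\dots,\xi_N$, the two vectors differ only by a shift in the two outer coordinates. So (12) yields
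$$
\begin{aligned}
d\big((y_i)_{i=0}^{N+1},\,y^*\big)
&\le\tau^{-1}\sum_{i\in\{0,N+1\}}E|\hat g_i-g(s_i)|\\
&\le C\big(\beta_n\ell^sN^{-1/2}+\ell^{-1/2}\big)\le C\big(\beta_n+N^{-1/8}\big),
\end{aligned} \tag{15}
$$
because $\ell^s\le\ell^2\le N^{1/2}$.

### 4.2 From Observations to Counts

As is customary in Poissonisation, we aim at slightly more than $n$ points. Put
$$
m=n(1+1/N),\qquad \kappa_i=\lfloor my_i^2/N\rfloor,\qquad i=0,\dots,N+1 .
$$
Let $\Pi_0,\dots,\Pi_{N+1}$ be independent Poisson variables with means $\mu_i=mf(s_i)/N$. We have
$$
(m/N)^{1/2}y_i^*=\sqrt{\mu_i}+\tfrac12(1+1/N)^{1/2}\xi_i .
$$
By (12), removing the factor $(1+1/N)^{1/2}$ from all coordinates changes the law by at most $CN^{-1/2}$. The second bound of Lemma 5, added over the coordinates, and (15) then give
$$
d\big((\kappa_i),(\Pi_i)\big)\le C\big(\alpha_n+\beta_n+N^{-1/8}\big). \tag{16}
$$

### 4.3 From Counts to Points

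Let $T_i(t)=(1-N|t-s_i|)_+$. For each $i=0,\dots,N+1$, draw $\kappa_i$ independent points from the density $NT_i$. Discard the points outside $[0,1]$. If at least $n$ remain, put them in uniformly random order and return the first $n$. Otherwise return $(0,\dots,0)$. This completes the definition of $R_n$.

At the cost (16), we may analyse this procedure with $\Pi_i$ in place of $\kappa_i$. The retained points then form a Poisson process on $[0,1]$ with intensity $m\bar f$, where
$$
\bar f=\sum_{i=0}^{N+1}f(s_i)T_i .
$$
Because of the two extra nodes, $\sum_iT_i(t)=1$ and $\sum_i(s_i-t)T_i(t)=0$ for *every* $t\in[0,1]$. Expanding $f(s_i)$ about $t$ by (1), we get
$$
\sup_{[0,1]}|\bar f-f|\le CN^{-s},\qquad I:=\int_0^1\bar f=1+O(N^{-s}).
$$

The number $L$ of retained points is Poisson with mean $mI$. Since $s>1$, we have $n+n/(2N)\le mI\le2n$ for large $n$. Chebyshev's inequality gives
$$
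P(L<n)\le8N^2/n\le C\alpha_n. \tag{17}
$$
Given $L\ge n$, the returned points are i.i.d. with density $\bar f/I$. By (11), the distance of their law from $P_{f,n}$ is at most
$$
n^{1/2}H(\bar f/I,f)\le\Big(\frac n\epsilon\int_0^1(\bar f/I-f)^2\Big)^{1/2}\le C\beta_n. \tag{18}
$$
Adding (16), (17) and (18) proves (10). $\square$

## References

Bretagnolle, J. and Massart, P. (1989). Hungarian constructions from the nonasymptotic viewpoint. *Ann. Probab.* **17**, 239–256.

Brown, L. D., Carter, A. V., Low, M. G. and Zhang, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.* **32**, 2074–2097.

Carter, A. V. (2002). Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.* **30**, 708–730.

Cowling, A. and Hall, P. (1996). On pseudodata methods for removing boundary effects in kernel density estimation. *J. Roy. Statist. Soc. Ser. B* **58**, 551–563.

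Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* Springer, New York.

Mariucci, E. (2015). Asymptotic equivalence for density estimation and Gaussian white noise: an extension. arXiv:1503.05019.

Mariucci, E. (2016). Le Cam theory on the comparison of statistical models. arXiv:1605.03301.

Müller, D. W. (1981), as cited in Nussbaum and Klemelä (1998).

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24**, 2399–2430.

Nussbaum, M. and Klemelä, J. (1998). Constructive asymptotic equivalence of density estimation and Gaussian white noise. Preprint.

Ouimet, F. (2021a). A precise local limit theorem for the multinomial distribution and some applications. *J. Statist. Plann. Inference* **215**. arXiv:2001.08512.

Ouimet, F. (2021b). On the Le Cam distance between Poisson and Gaussian experiments and the asymptotic properties of Szasz estimators. *J. Math. Anal. Appl.* **499**. arXiv:2010.05146.

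Ray, K. and Schmidt-Hieber, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Math. Stat. Learn.* **1**. arXiv:1608.01824.
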